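# The Denoising Error of the Blahut-Arimoto Posterior, for Every Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch denoising via Blahut-Arimoto (BDBA) removes Gaussian noise of variance $\sigma^2$ by sampling from the rate-distortion posterior with slope $\beta$. For every source, every dimension and every $\beta\le 1/(2\sigma^2)$, we show that its mean squared error lies between $\frac12\,\mathrm{mmse}(\frac1{16\beta})$ and $2\,\mathrm{mmse}(\frac1\beta)$. Here $\mathrm{mmse}(s)$ is the Bayes error at noise variance $s$. For $\beta<1/(2\sigma^2)$, both bounds have high-probability forms. In particular, the squared error is at most twice that of any competitor who knows the source and sees amplified noise, plus a deviation term. The factor two and the order of that term are optimal. We also replace the leading constant of the original BDBA bound, which diverges as $\beta\to1/(2\sigma^2)$, by one that never exceeds two.

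## 1 Introduction

The main theorem of [1] bounds the error of BDBA by a multiple of the excess rate-distortion cost. The multiple diverges at the slope matched to the noise. The cost itself can exceed the true error by an arbitrarily large factor.

In this paper, we compare BDBA directly with the best denoiser for the source. We prove a high-probability upper bound (Theorem 1) and a converse for each individual source (Theorem 2). Together they bound the mean and the quantiles of the error from both sides. We then sharpen the bound of [1] in its own terms (Theorem 3), and show how little room our constants leave (Theorem 4).

## 2 Background

### 2.1 Batch Denoising

Let $x^*\sim P$, where $P$ is any law on $\mathbb R^n$ with a finite second moment. The observation is $y=x^*+\sigma z$, where $\sigma>0$ and $z\sim\mathcal N(0,I)$ is independent of $x^*$. Norms are Euclidean and are not divided by $n$.

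An *estimator at level $s$* is a possibly randomized function of $x^*+\mathcal N(0,sI)$. It may depend on $P$. We use two benchmarks:

- $\mathrm{mmse}(s)$ is the least value of $\mathbb E\|\hat x-x^*\|^2$ over such estimators.
- $m_\delta(s)$ is the infimum of the $r$ for which some such estimator has $\Pr[\|\hat x-x^*\|^2>r]\le\delta$.

Both are nondecreasing in $s$, because an estimator can add noise to its input.

### 2.2 Rate Distortion

For a law $Q$, put $Z_Q(y)=\int e^{-\beta\|y-x\|^2}Q(\mathrm dx)$. It is classical [2, 3] that

$$R(\beta):=\min_{p(x|y)}\big\{I(x;y)+\beta\,\mathbb E\|y-x\|^2\big\}=\min_Q\mathbb E[-\ln Z_Q(y)].\tag{1}$$

The minimizer $Q^*$ is unique, since $-\ln$ is strictly convex and $Z_Q$ determines $Q$. The optimal channel is the *rate-distortion posterior*

$$p^*(\mathrm dx|y)=e^{-\beta\|y-x\|^2}Q^*(\mathrm dx)/Z_{Q^*}(y).\tag{2}$$

As in the main theorem of [1], $x$ denotes a sample from this exact posterior. We write

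$$D^*=\mathbb E\|x-x^*\|^2,\qquad \tau=\frac1{2\beta},\qquad \lambda=2\beta\sigma^2=\frac{\sigma^2}{\tau}.$$

Since $R(\beta)$ is finite, so is $D^*$. If $y$ has law $Q*\mathcal N(0,\tau I)$, then $Q^*=Q$ by Gibbs' inequality. In particular, $\lambda=1$ gives $Q^*=P$ and $D^*=2\,\mathrm{mmse}(\sigma^2)$.

### 2.3 The BDBA Bound

Define the excess cost of an observation by

$$\Delta=-\beta^{-1}\ln Z_{Q^*}(y)-\|y-x^*\|^2,\qquad\text{so that}\quad\mathbb E\Delta=R(\beta)/\beta-n\sigma^2.$$

After undoing its per-coordinate normalization, Theorem 1 of [1] asserts that, with probability at least $1-2\eta$,

$$\|x-x^*\|^2\le\frac{1+\alpha}{1-\alpha}\,\mathbb E\Delta+\frac{2\ln(1/\eta)}{\beta(1-\alpha)},\qquad\lambda<\alpha<1.\tag{3}$$

With the deterministic quantity $\mathbb E\Delta$ on the right, this fails for some mixture sources (Section 4). Our version of (3) therefore uses $\Delta$.

## 3 Methods

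### 3.1 Proposed comparison

We give a competitor the law $P$ and the observation $u=x^*+\sqrt s\,z$, where $z$ is the same noise vector as in $y$. Its output $\hat x$ is any function of $u$ and of independent randomness. For $\lambda<1$ and $\tau<s\le\tau/\lambda$, define

$$K=\frac{\min\{s,\ 2s-2\sigma\sqrt s\}}{s-\tau}.\tag{4}$$

The analysis plays two optimality properties against each other. The prior $Q^*$ best explains $y$ at variance $\tau$, while $P$ best explains $u$ at variance $s$. When the two comparisons are added, the rates cancel and the two errors remain.

### 3.2 Theoretical analysis

**Lemma 1.** *Every law $Q$ satisfies $\mathbb E[Z_Q(y)/Z_{Q^*}(y)]\le1$.*

This is the known optimality condition for (1). Its use in pointwise comparisons goes back to [4, 5].

**Lemma 2.** *Let $g$ be continuous on $\mathbb R^n\times\mathbb R^n$, with $\iint g\,\mathrm d\nu\,\mathrm d\nu\ge0$ for every compactly supported law $\nu$. Then every law $\pi$ satisfies*

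$$\int\frac{\pi(\mathrm dv)}{\int e^{g(v,v')}\pi(\mathrm dv')}\le1.$$

For finitely supported $\pi$ and antisymmetric $g$, this is an inequality for reciprocal matrices; see [6]. Appendix A proves both lemmas. Throughout, $\eta\in(0,1)$.

**Theorem 1.** *Let $\lambda<1$, and let $\hat x$ be any competitor.*

*(a) If $s=\tau/\lambda$, then with probability at least $1-\eta$,*

$$\|x-x^*\|^2\le2\|\hat x-x^*\|^2+\frac{2\ln(1/\eta)}{\beta(1-\lambda)}.\tag{5}$$

*(b) If $\tau<s\le\tau/\lambda$ and $0<a<1$, then with probability at least $1-\eta$,*

$$(1-a)\|x-x^*\|^2\le(1+a)K\|\hat x-x^*\|^2+\frac{4\ln(1/\eta)}{a\beta(1-\tau/s)^2}.\tag{6}$$

*Moreover, $D^*\le K\,\mathrm{mmse}(s)$.*

The bound (5) keeps the form of the deviation term in (3), but its main term is twice the competitor's error on the same instance. See Appendix B for the proof.

**Theorem 2.** *For every $P$ and $\beta$, there is an estimator $x'$ at level $\tau/8+\sigma^2/4$, defined jointly with $x$, such that $\mathbb E\|x'-x^*\|^2\le2D^*$ and, with probability at least $1-\eta$,*

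$$\|x'-x^*\|^2\le3\|x-x^*\|^2+8\tau\ln(1/\eta).$$

**Corollary 1.** *For $\lambda\le1$ and every $s>\tau$,*

$$\tfrac12\,\mathrm{mmse}(\tau/8)\ \le\ D^*\ \le\ \max\Big\{2,\frac s{s-\tau}\Big\}\,\mathrm{mmse}(s).\tag{7}$$

*For $\lambda<1$ and $0<\delta<1/2$, the $(1-\delta)$-quantile $q_\delta$ of $\|x-x^*\|^2$ satisfies*

$$\frac{m_{2\delta}(\tau/8)-8\tau\ln(1/\delta)}3\ \le\ q_\delta\ \le\ 3\,m_{\delta/2}(2\tau)+\frac{200\,\tau\ln(2/\delta)}{1-\lambda}.\tag{8}$$

Taking $s=2\tau$ in (7) gives the bounds in the abstract. Appendix C proves Theorem 2 and the corollary. We next return to the form (3).

**Theorem 3.** *For $\lambda<1$ and $0<a\le1$, with probability at least $1-\eta$,*

$$\Big(1-\frac{(1+a)\lambda}2\Big)\|x-x^*\|^2\le\Delta+\Big(1+\frac1a+\frac{(1-a)\lambda}{1-\lambda}\Big)\frac{\ln(1/\eta)}\beta.\tag{9}$$

*In expectation,*

$$D^*\le\frac2{2-\lambda}\,\mathbb E\Delta\quad(\lambda\le1),\qquad\qquad D^*\le\mathbb E\Delta\quad(\lambda\le\tfrac14).\tag{10}$$

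The constant $1$ for $\lambda\le1/4$ and the constant $2$ at $\lambda=1$ are best possible (Section 4). The proof is in Appendix D.

**Theorem 4.** *(a) Let $\sigma^2<\tau<s$ and $0<K'<\frac{s-\sigma^2}{s-\tau}$. Along some sequence of sources and competitors, $\|x-x^*\|^2-K'\|\hat x-x^*\|^2\to\infty$ in probability, and eventually $D^*>K'\,\mathrm{mmse}(s)$.*

*(b) For each $K'>0$ there are $c>0$ and $\lambda_0<1$ with the following property. If $\lambda_0<\lambda<1$ and $\eta\le10^{-3}$, then for some source and the competitor $\hat x=0$,*

$$\Pr\Big[\|x-x^*\|^2>K'\|\hat x-x^*\|^2+\frac{c\,\tau\ln(1/\eta)}{1-\lambda}\Big]>\eta.$$

Appendix E gives the constructions. Theorem 4 has four consequences.

- The constant $K$ is always within a factor $4/3$ of optimal. Indeed, with $\theta=\sigma/\sqrt s$, its ratio to the lower bound is $\min\{1,2-2\theta\}/(1-\theta^2)\le4/3$.
- In (5), the factor must be at least $1+\lambda$, so $2$ is the best absolute constant. The deviation term has the right order as $\lambda\to1$.
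- For every $s>\tau$, the upper constant in (7) is exactly the best one valid for all $\sigma^2\le\tau$. Letting $\sigma\to0$ forces $s/(s-\tau)$, and Section 4 forces $2$.
- If $\lambda<1$, no constant works for $s\le\tau$. This follows by letting $s\downarrow\tau$ and using monotonicity.

**Choosing $\beta$.** If only a bound $\sigma\le\bar\sigma$ is known, then $\beta=1/(4\bar\sigma^2)$ gives $\lambda\le1/2$, and all constants in (8) are absolute. The range $\lambda\le1$ cannot be extended: for $\lambda>1$ and $P=\delta_0$, we have $D^*=n(\sigma^2-\tau)$ while $\mathrm{mmse}\equiv0$.

## 4 Examples

**Gaussian sources.** Let $P=\mathcal N(0,vI)$ with $v\ge\tau-\sigma^2$. Then $Q^*=\mathcal N(0,(v+\sigma^2-\tau)I)$, and

$$\frac{D^*}n=\tau+\sigma^2-\frac{2\sigma^2\tau}{v+\sigma^2},\qquad\frac{\mathbb E\Delta}n=\tau-\sigma^2+\tau\ln\frac{v+\sigma^2}\tau,\qquad\frac{\mathrm{mmse}(s)}n=\frac{vs}{v+s}.$$

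As $v\to\infty$, the bound (3) diverges, whereas both sides of (7) with $s=2\tau$ stay of order $n\tau$. At $\lambda=1$, the ratios $D^*/\mathbb E\Delta$ and $D^*/\mathrm{mmse}(s)$ tend to $2$ as $v\to0$.

**A mixture.** Let $\lambda<1$, $v=\tau-\sigma^2$ and $P=(1-p)\delta_0+p\,\mathcal N(0,vI)$. Then $\mathbb Ee^{\langle t,y\rangle}\le e^{\tau\|t\|^2/2}$ for all $t$. Hence $\mathbb E[Z_Q/Z_{\delta_0}]\le1$ for all $Q$, and Jensen's inequality gives $Q^*=\delta_0$. Thus $D^*=\mathbb E\Delta=pnv$.

With probability about $p$, the squared error is about $nv$. So (3) fails for large $n$ whenever $2\eta<p<\frac{1-\alpha}{1+\alpha}$.

## 5 Related Work

Donoho [7], Weissman and Ordentlich [8], and Song et al. [9] showed that compression matched to the noise behaves like posterior sampling, whose error is twice the Bayes error. This corresponds to $\lambda=1$. For $\lambda<1$, the prior $Q^*$ generally has no closed form. The finite-length bounds of [10, 11] concern fixed codebooks and grow with the code rate.

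The law (2) is a fractional posterior with exponent $\lambda$. The general theory [12, 13, 14] gives the leading constant $1/(1-\lambda)$, and the case $a=1$ of (9) is that known bound. For arbitrary priors this constant is optimal: take $P=\delta_0$ and the prior $\mathcal N(0,wI)$ with $w\to0$. Theorem 3 goes below it by using the optimality of $Q^*$. Khribch and Alquier [14] remove logarithmic factors by localization, under assumptions on the prior. Leung and Barron [15] obtain leading constant one for $\lambda\le1/2$, for the posterior mean rather than a sample.

Jalal et al. [16] proved instance optimality of posterior sampling in compressed sensing, when the prior is close to $P$ in Wasserstein distance. We assume no such closeness. Zadik [17] and later papers [18, 19, 20] relate the MMSE curve to rate-distortion and Gaussian correlation functionals of the clean source. Our bounds concern the error of the optimal channel for the noisy source at one slope. We know of no earlier pointwise or two-sided comparison of that error with the Bayes benchmarks.

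## 6 Conclusions and Future work

For every source, BDBA with slope $\beta\le1/(2\sigma^2)$ has the mean squared error of optimal denoising at a noise variance of order $1/\beta$, up to constants. For $\lambda<1$, the comparison also holds with high probability.

We have not closed the factor $4/3$ at a fixed $\sigma$, nor found the best constant in (10) for $1/4<\lambda<1$. The effects of a finite batch and of an imperfect score model also remain to be studied.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Put $\ell=Z_Q(y)/Z_{Q^*}(y)$. Comparing $Q^*$ with $(1-t)Q^*+tQ$ in (1) gives $\mathbb E[t^{-1}\ln(1+t(\ell-1))]\le0$. For $t\le1/2$ the integrand is at least $-2\ln2$, and it increases to $\ell-1$ as $t\downarrow0$. Monotone convergence gives the claim. □

*Proof of Lemma 2.* Let $k(v)=\int e^{g(v,v')}\pi(\mathrm dv')\in(0,\infty]$. Put

$$E_j=\{v:\|v\|\le j,\ 1/j\le k(v)\le j\},\qquad c_j=\int_{E_j}k^{-1}\,\mathrm d\pi.$$

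If $c_j>0$, let $\nu=\mathbf 1_{E_j}k^{-1}\pi/c_j$. For $v\in E_j$ we have $k(v)\ge c_j\int e^{g(v,v')}k(v')\,\nu(\mathrm dv')$. Jensen's inequality gives

$$\ln k(v)\ge\ln c_j+\int\big(g(v,v')+\ln k(v')\big)\,\nu(\mathrm dv').$$

Integrating against $\nu$ yields $\ln c_j\le-\iint g\,\mathrm d\nu\,\mathrm d\nu\le0$. Now let $j\to\infty$. □

## B Proof of Theorem 1

From here on we rescale so that $\tau=1$ and $\sigma^2=\lambda$. Put $d=x-x^*$ and $f=\hat x-x^*$. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$.

Adapting the exponential stochastic inequalities of [21], write $X\trianglelefteq c$ when $\mathbb Ee^{X/c}\le1$, where $c>0$. We use three rules.

- If $X\trianglelefteq c$ and $X'\trianglelefteq c'$, then $X+X'\trianglelefteq c+c'$, by Hölder's inequality.
- The relation survives decreasing $X$, increasing $c$, or multiplying both by a positive number.
- If $X\trianglelefteq c$, then $\Pr[X>c\ln(1/\eta)]\le\eta$ and $\mathbb EX\le0$.

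For a law $Q$, a number $t>0$ and a vector $\xi$, define

$$S_Q(t,\xi)=\int e^{-\frac t2\|v-x^*\|^2+\langle\xi,v-x^*\rangle}Q(\mathrm dv)=\frac{(Q*\varphi_{1/t})(x^*+\xi/t)}{\varphi_{1/t}(\xi/t)}.\tag{11}$$

Let $\pi_Q(t,\xi)$ be the law obtained by normalizing the integrand. It is the posterior of $Q$ given the observation $x^*+\xi/t$ at variance $1/t$, so it depends only on that observation. Given $(x^*,z)$, the sample $x$ has law $\pi_{Q^*}(1,\sigma z)$.

By conditioning on the competitor's randomness, we may assume $\hat x=\hat x(u)$. Set

$$\gamma=1/s\in[\lambda,1),\qquad b=\sqrt\gamma-\sigma\ge0,\qquad\theta=\sigma\sqrt\gamma,$$

$$A_Q=\ln S_Q(1,\sigma z),\qquad B_Q=\ln S_Q(\gamma,\sqrt\gamma z),\qquad h(v)=\tfrac{1-\gamma}2\|v-x^*\|^2+b\langle z,v-x^*\rangle.$$

### B.1 The two optimality properties

By (11), $\mathbb E[e^{h(x)}\mid x^*,z]=e^{B_{Q^*}-A_{Q^*}}$ and $e^{A_Q-A_{Q^*}}=Z_Q(y)/Z_{Q^*}(y)$. Lemma 1 therefore gives, for every fixed law $Q$,

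$$h(x)-B_{Q^*}+A_Q\trianglelefteq1.\tag{12}$$

Also, $e^{B_{Q^*}-B_P}=(Q^**\varphi_s)(u)/(P*\varphi_s)(u)$ is a function of $u$ with mean one. Hence

$$B_{Q^*}-B_P\trianglelefteq1.\tag{13}$$

### B.2 The choice $Q=P$, and proof of (5)

Given $u$, the signal $x^*$ has law $\pi=\pi_P(\gamma,\sqrt\gamma z)$, and $z=\sqrt\gamma(u-x^*)$. Define

$$g(v,v')=(1-\theta)\|v-\hat x(u)\|^2-\tfrac{1-\gamma}2\|v'-v\|^2-b\sqrt\gamma\,\langle u-v,v'-v\rangle.$$

Since $e^{A_P-B_P}=\int e^{-h}\,\mathrm d\pi$, we have

$$e^{B_P-A_P-(1-\theta)\|f\|^2}=\Big(\int e^{g(x^*,v')}\pi(\mathrm dv')\Big)^{-1}.\tag{14}$$

Let $\nu$ be a compactly supported law whose covariance has trace $V_\nu$. Under $\nu\otimes\nu$, the first term of $g$ has mean at least $(1-\theta)V_\nu$. The other two have means $-(1-\gamma)V_\nu$ and $-b\sqrt\gamma\,V_\nu$. Since $1-\gamma+b\sqrt\gamma=1-\theta$, Lemma 2 applies.

Thus (14) has conditional mean at most one given $u$. Multiplying it by $e^{B_{Q^*}-B_P}$, which is a function of $u$ with mean one, gives

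$$B_{Q^*}-A_P-(1-\theta)\|f\|^2\trianglelefteq1.$$

Adding (12) with $Q=P$, we obtain

$$h(x)-(1-\theta)\|f\|^2\trianglelefteq2.\tag{15}$$

If $s=1/\lambda$, then $b=0$ and $\theta=\gamma=\lambda$. In that case (15) reads

$$\|d\|^2-2\|f\|^2\trianglelefteq\frac4{1-\lambda},\tag{16}$$

which proves (5).

### B.3 The choice of the competitor's output law

Now let $Q$ be the law of $\hat x(u)$. Fix $x^*$, and view $f$ and $B_P$ as functions of $z$. With $z'\sim\mathcal N(0,I)$, put

$$\omega(z')=e^{B_P(z')-\frac{1+a}2\|f(z')\|^2},\qquad\Omega=\mathbb E_{z'}\omega(z')\in(0,1],\qquad\bar f=\mathbb E_{z'}[\omega(z')f(z')]/\Omega.$$

By (11), weighting $z'$ by $e^{B_P(z')}$ gives $x^*+\sqrt s z'$ the unconditional law of $u$. Hence, by Jensen's inequality,

$$e^{A_Q}=\mathbb E_{z'}\Big[\omega(z')\,e^{\frac a2\|f(z')\|^2+\sigma\langle z,f(z')\rangle}\Big]\ge\Omega\,e^{\frac a2\|\bar f\|^2+\sigma\langle z,\bar f\rangle}.$$

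It follows that

$$B_P-A_Q-\tfrac{1+a}2\|f\|^2\le\ln\frac{\omega(z)}\Omega+\Big(-\sigma\langle z,\bar f\rangle-\tfrac a2\|\bar f\|^2\Big).$$

The first term on the right is $\trianglelefteq1$. The second is $\trianglelefteq\lambda/a$, because $\bar f$ depends only on $x^*$. Adding (12) and (13) gives

$$h(x)-\tfrac{1+a}2\|f\|^2\trianglelefteq3+\lambda/a.\tag{17}$$

### B.4 The linear term, and proof of (6)

We claim that, for $r>0$,

$$\mathbb E\,e^{-r\langle z,d\rangle-r^2\|d\|^2/2}\le1.\tag{18}$$

Fix $x^*$, and write $\pi_z=\pi_{Q^*}(1,\sigma z)$. The conditional expectation in (18) equals

$$\int Q^*(\mathrm dx)\int\varphi_1(z+rd)\,\frac{e^{-\|d\|^2/2+\sigma\langle z,d\rangle}}{S_{Q^*}(1,\sigma z)}\,\mathrm dz.$$

Replace $z$ by $z-rd$ in the inner integral, and use

$$S_{Q^*}(1,\sigma(z-rd))=S_{Q^*}(1,\sigma z)\int e^{-\sigma r\langle d,v'-x^*\rangle}\pi_z(\mathrm dv').$$

The expression becomes

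$$\mathbb E_z\int\frac{\pi_z(\mathrm dv)}{\int e^{\sigma r\langle v-x^*,\,v-v'\rangle}\pi_z(\mathrm dv')}.$$

The exponent has mean $\sigma rV_\nu\ge0$ under $\nu\otimes\nu$, so Lemma 2 proves (18).

If $b>0$, the choice $r=a(1-\gamma)/b$ gives

$$-b\langle z,d\rangle-\tfrac{a(1-\gamma)}2\|d\|^2\trianglelefteq\frac{b^2}{a(1-\gamma)}.\tag{19}$$

If $b=0$, this step is not needed.

Note that $K(1-\gamma)/2=\min\{1/2,1-\theta\}$ and $\lambda+b^2\le\gamma<1$. Add (19) to (15) when $\theta\ge1/2$, and to (17) otherwise. In both cases,

$$\tfrac{1-\gamma}2\big[(1-a)\|d\|^2-(1+a)K\|f\|^2\big]\trianglelefteq3+\frac\lambda a+\frac{b^2}{a(1-\gamma)}\le\frac4{a(1-\gamma)}.$$

This proves (6). Taking expectations with $\hat x=\mathbb E[x^*|u]$ and letting $a\downarrow0$ gives $D^*\le K\,\mathrm{mmse}(s)$. □

## C Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $z'\sim\mathcal N(0,I)$ be independent of $(x^*,z,x)$, and put $\xi=\sigma z+z'/\sqrt2$. Given $(x^*,z,z')$, draw $x'\sim\pi_{Q^*}(2,\xi)$ independently of $x$. This estimator uses only $x^*+\xi/2$, whose noise variance is $\lambda/4+1/8$.

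Put $d'=x'-x^*$. Conditionally on $(x^*,z,z')$,

$$\mathbb E\,e^{-\|d\|^2/2+\langle z',d\rangle/\sqrt2}=\frac{S_{Q^*}(2,\xi)}{S_{Q^*}(1,\sigma z)},\qquad\mathbb E\,e^{\|d'\|^2/4}=\frac{S_{Q^*}(3/2,\xi)}{S_{Q^*}(2,\xi)}.$$

Multiply these identities and use $\mathbb E_{z'}S_{Q^*}(3/2,\xi)=S_{Q^*}(1,\sigma z)$. This gives

$$\tfrac14\|d'\|^2-\tfrac12\|d\|^2+\tfrac1{\sqrt2}\langle z',d\rangle\trianglelefteq1.$$

Since $z'$ is independent of $d$, taking expectations yields $\mathbb E\|d'\|^2\le2D^*$. The same independence gives $-\langle z',d\rangle/\sqrt2-\|d\|^2/4\trianglelefteq1$. Adding the two relations, we get $\|d'\|^2-3\|d\|^2\trianglelefteq8$. □

*Proof of Corollary 1.* Both lower bounds follow from Theorem 2 and monotonicity, with $\eta=\delta$ for (8).

For the upper bound in (7) with $\lambda<1$, apply Theorem 1 at level $\min\{s,\tau/\lambda\}$. We have $K\le s/(s-\tau)$ at level $s$, and $K\le2$ at level $\tau/\lambda$. For $\lambda=1$, use $D^*=2\,\mathrm{mmse}(\tau)$.

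For the upper bound in (8), take $\eta=\delta/2$. If $\lambda\ge1/2$, use (5), whose level is at most $2\tau$. Otherwise use (6) with $s=2\tau$ and $a=1/5$, where $K\le2$. A union bound completes the proof. □

## D Proof of Theorem 3

### D.1 Proof of (9)

Use the notation of Appendix B with $\gamma=\lambda$. Then $\Delta=-2A_{Q^*}$. The variable $e^{h(x)+A_{Q^*}-B_P}$ has conditional mean $e^{B_{Q^*}-B_P}$ given $(x^*,z)$. Therefore

$$\tfrac{1-\lambda}2\|d\|^2-\tfrac12\Delta-B_P\trianglelefteq1.\tag{20}$$

Let $W_t=(t/\lambda)\sigma z+W_t^\circ$, where $W^\circ$ is an independent Brownian bridge on $[0,\lambda]$. Then $W$ is a Brownian motion independent of $x^*$, and $W_\lambda=\sigma z$. Put

$$f_t=\mathbb E[x^*\mid tx^*+W_t]-x^*,\qquad H=\int_0^\lambda\|f_t\|^2\,\mathrm dt,\qquad M=\int_0^\lambda\langle f_t,\mathrm dW_t\rangle.$$

Here $\mathbb EH\le\lambda\,\mathbb E\|x^*\|^2<\infty$. The process $S_t=S_P(t,W_t)$ satisfies $\mathrm dS_t=S_t\langle f_t,\mathrm dW_t\rangle$ and $S_0=1$. Itô's formula gives $B_P=M-H/2$, the pointwise information-estimation identity of [22]. The exponential supermartingale of $aM$ gives

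$$M-\tfrac a2H\trianglelefteq1/a.\tag{21}$$

Since $tx^*+W_t=tu+W_t^\circ$, each $f_t$ is the error of a randomized competitor. So (16) holds for each $f_t$. Averaging over $t\in[0,\lambda]$ and using convexity of the exponential, we get

$$\|d\|^2-2H/\lambda\trianglelefteq4/(1-\lambda).\tag{22}$$

Add (20), (21), and $(1-a)\lambda/4$ times (22), omitting the last when $a=1$. Both $M$ and $H$ cancel, leaving

$$\tfrac12\Big[\Big(1-\tfrac{(1+a)\lambda}2\Big)\|d\|^2-\Delta\Big]\trianglelefteq1+\frac1a+\frac{(1-a)\lambda}{1-\lambda}.$$

This proves (9).

### D.2 Proof of (10)

For $\lambda<1$, take expectations in the last display and let $a\downarrow0$.

For $\lambda=1$, we have $\mathbb E\Delta=2I(x^*;y)$. The I-MMSE formula [23] states that $2I(x^*;y)=\int_0^1\mathrm{mmse}(1/t)\,\mathrm dt$. This is at least $\mathrm{mmse}(1)=D^*/2$.

For the second inequality, let $I_0=I(x;y)$ and $V=\mathbb E\operatorname{tr}\operatorname{Cov}(x|y)<\infty$. The Jacobian of $y\mapsto\mathbb E[x|y]$ is $\operatorname{Cov}(x|y)$. Gaussian integration by parts therefore gives $\sigma\mathbb E\langle z,d\rangle=\lambda V$. By (1),

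$$\mathbb E\Delta=2I_0+D^*-2\lambda V.$$

Now consider the channel that averages two conditionally independent samples from (2). Its mutual information with $y$ is at most $2I_0$, and its distortion is $\mathbb E\|y-x\|^2-V/2$. Optimality in (1), with $\beta=1/2$, forces $I_0\ge V/4$. Hence $\mathbb E\Delta\ge D^*$ when $\lambda\le1/4$. □

## E Proof of Theorem 4

### E.1 The leading constant

Let $\gamma=1/s$ and $\psi(t)=(t-1-\ln t)/2$. Since $1+\gamma\frac{1-\lambda}{1-\gamma}=\frac{s-\lambda}{s-1}$, we can choose $v$ with

$$1-\lambda<v<\frac{1-\lambda}{1-\gamma},\qquad1+\gamma v>K'.$$

Then $1<v+\lambda<1+\gamma v$. As $\psi$ increases on $[1,\infty)$, there are $w\in(\lambda,1)$ and $r>0$ with

$$\psi\big((v+\lambda)/w\big)<r<\psi(1+\gamma v).$$

Take $N=\lceil e^{kr}\rceil$ blocks of $k$ coordinates each. The signal is $\mathcal N(0,vI_k)$ on one uniformly chosen block $J$, and zero elsewhere. Subscripts denote blocks, and $k\to\infty$.

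*The competitor finds the block.* We have $\|u_J\|^2/(ks)\to1+\gamma v$ in probability. For an empty block $j$ and $t>1$, the Chernoff bound gives $\Pr[\|u_j\|^2\ge kst]\le e^{-k\psi(t)}$. Choose $t\in(1,1+\gamma v)$ with $\psi(t)>r$. By a union bound, $J$ is the block of largest norm with probability tending to one.

Let $\hat x$ equal $\frac v{v+s}u$ on the block of largest norm, and zero elsewhere. Reset it to zero if its squared norm exceeds $kv$, an event whose probability tends to zero. Then

$$\|f\|^2/k\to v/(1+\gamma v)\tag{23}$$

in probability. The convergence also holds in mean, because $\|f\|^2/k\le2v+2\|x^*\|^2/k$ is uniformly integrable.

*The rate-distortion sample stays bounded.* Let $G=\{\varphi_{v+\lambda}(y_J)\le N\varphi_w(y_J)\}$. By the law of large numbers,

$$k^{-1}\ln(\varphi_{v+\lambda}/\varphi_w)(y_J)\to\psi((v+\lambda)/w)<r,$$

so $\Pr G\to1$. For every fixed $\xi\in\mathbb R^{kN}$,

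$$\mathbb E[\mathbf 1_Ge^{\langle\xi,y\rangle}\mid J=j]\le e^{\lambda\|\xi\|^2/2}\min\big\{e^{v\|\xi_j\|^2/2},\ Ne^{(w-\lambda)\|\xi_j\|^2/2}\big\}.$$

Use the first bound for blocks with $\|\xi_j\|\le1$, and the second for the remaining blocks, of which there are at most $\|\xi\|^2$. With $\kappa=(1-w)/8$, averaging over $j$ gives

$$\mathbb E[\mathbf 1_Ge^{\langle\xi,y\rangle}]\le(e^{v/2}+\|\xi\|^2)\,e^{w\|\xi\|^2/2}\le Ce^{(1/2-2\kappa)\|\xi\|^2},$$

where $C$ does not depend on $k$ or $\xi$.

Put $L=Z_{Q^*}(y)/Z_{\delta_0}(y)$. By (2),

$$\mathbb E[\mathbf 1_GLe^{2\kappa\|x\|^2}]=\int e^{(2\kappa-1/2)\|\xi\|^2}\,\mathbb E[\mathbf 1_Ge^{\langle\xi,y\rangle}]\,Q^*(\mathrm d\xi)\le C.$$

Lemma 1 gives $\mathbb E[1/L]\le1$. By Cauchy-Schwarz, $\mathbb E[\mathbf 1_Ge^{\kappa\|x\|^2}]\le\sqrt C$.

Thus $\|x\|$ is bounded in probability. Consequently $\|d\|^2/k\to v$ in probability, and $\liminf D^*/k\ge v$. Comparing with (23) proves part (a).

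### E.2 The deviation term

Put $\varepsilon=1-\lambda$, $v=8(K'+1)\varepsilon$ and $n=\lceil v^{-2}\ln(1/\eta)\rceil$. Taking $\lambda_0$ close to one ensures that $v\le1$ and that $n$ exceeds any prescribed absolute constant. Let

$$P=\tfrac12\mathcal N(0,\varepsilon I_n)+\tfrac12\mathcal N(0,(\varepsilon+v)I_n).$$

By Section 2.2, $Q^*=\frac12\delta_0+\frac12\mathcal N(0,vI_n)$. Consider the following four events, each conditionally on the previous ones.

1. The signal comes from the first component. This has probability $1/2$, and then $y\sim\mathcal N(0,I_n)$.
2. We have $\|y\|^2\ge n$ and $\|x^*\|^2\le2n\varepsilon$. For large $n$ this has probability at least $1/3$.
3. The sample $x$ comes from the Gaussian component of $Q^*$. Since $\|y\|^2\ge n$ implies $\varphi_{1+v}(y)/\varphi_1(y)\ge e^{-nv^2/2}$, this has probability at least $\frac12e^{-nv^2/2}$.
4. We have $\|d\|^2>nv/4$. Given $(x^*,y)$ and the previous event, $d$ is Gaussian with covariance $\frac v{1+v}I_n\succeq\frac v2I_n$. A noncentral chi-square variable stochastically dominates the central one, so this has probability at least $3/4$ for large $n$.

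All four events occur with probability at least $e^{-nv^2/2}/16\ge\sqrt{\eta/e}/16$, which exceeds $\eta$ when $\eta\le10^{-3}$. On their intersection,

$$\|d\|^2-K'\|x^*\|^2>2n\varepsilon\ge\frac{\ln(1/\eta)}{32(K'+1)^2(1-\lambda)}.$$

This proves part (b). □
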